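# The price of measure-independent error bars in quantum tomography

Claude

*Autonomous unpublished manuscript*

**A good confidence region has small volume, but there is no agreed way to measure volume in state space. I determine how close a single region estimator can come to the minimax expected volume for all volume measures at once. Fix the confidence level, and let $k=d^2-1$ for a $d$-dimensional system. If an informationally complete POVM is repeated on sufficiently many copies, every estimator misses the minimax volume, for some measure, by a factor of at least $\kappa^{k-O(\sqrt k)}$, where $\kappa=1.2625\ldots$ If the POVM's effects are positive definite, slightly modified likelihood ratio (LR) regions match the lower bound up to a polynomial in $k$. For arbitrary measurements on $N$ copies in fixed dimension, the best possible guarantee is $N^{k/4}$ up to logarithms, while LR regions can lose a factor of order $N^{k/2}$.**

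Blume-Kohout [1] proposed LR confidence regions as error bars for tomography, and argued that they are nearly as small as possible. His argument has two steps. The first is a theorem: for any prior, one estimator minimizes the *average* volume, however volume is measured. The second is a heuristic suggesting that LR regions nearly minimize the *worst-case* volume. He noted that the exact minimax solution depends on the volume measure, possibly sensitively, and left it open.

This dependence matters, because LR regions are defined without reference to any volume measure. It is also one reason why a later comparison of region estimators avoided volumes [2]. The following quantity measures its cost.

**Definition 1.** Fix a measurement and a confidence level $\alpha\in(0,1)$. A **volume measure** $\nu$ is a nonzero finite Borel measure on states. Let $V(\phi,\nu)$ be the expected $\nu$-volume of the region assigned by an estimator $\phi$, maximized over the true state. The **minimax volume**, the **overhead** of $\phi$, and the **optimal overhead** are
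$$M(\nu)=\inf_\phi V(\phi,\nu),\qquad \Gamma(\phi)=\sup_\nu\frac{V(\phi,\nu)}{M(\nu)},\qquad \Gamma^*=\inf_\phi\Gamma(\phi).$$
Both infima run over estimators with confidence $\alpha$.

With an average over true states in place of the maximum, the theorem of Ref. [1] would give $\Gamma^*=1$. For worst-case volume, I address three questions.

1. *Are LR regions near-optimal for every measure?* For separate, nonadaptive measurements, their overhead is bounded in terms of $k$, $\alpha$ and the threshold alone (Theorem 1).
2. *Could another estimator do much better?* For a repeated informationally complete POVM with positive definite effects and large $N$, the optimal overhead is $\kappa^{k+O(\sqrt k)}$, and a variant of LR attains it (Theorem 2).
3. *What if the measurement is arbitrary?* Then the worst-case overhead of LR regions can be reduced to its square root, up to logarithms, and no further (Theorem 3).

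Related work and the limits of these results are discussed at the end.

## I. Region estimators and their volumes

All POVMs have finitely many outcomes, and $d\ge2$. Let $P_\rho(D)$ be the probability of data $D$ given the state $\rho$, and write $P[f]=\sum_DP(D)f(D)$.

Estimators may be randomized. An estimator is a Borel family of *tests* $\phi_\sigma(D)\in[0,1]$, and it reports $R=\{\sigma:u<\phi_\sigma(D)\}$ with $u$ uniform on $[0,1]$. Call it *valid* if $P_\sigma[\phi_\sigma]\ge\alpha$ for all $\sigma$. By Fubini's theorem, as in Refs. [1,3],
$$V(\phi,\nu)=\max_\rho\int P_\rho[\phi_\sigma]\,d\nu(\sigma).$$
The LR region with threshold $t$ is $\{\sigma:\lambda(\sigma)<t\}$, where $\lambda(\sigma)=-2\log[P_\sigma(D)/\max_\tau P_\tau(D)]$.

To bound overhead from above, we need to bound $M(\nu)$ from below. The following is a list version of a standard converse in channel coding [4].

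**Lemma 1.** Let $B$ be a Borel set of states, and $Q$ a measure on datasets with mass at most 1. Suppose that $P_\sigma\{D:P_\sigma(D)\le TQ(D)\}\ge1-\alpha+\delta$ for all $\sigma\in B$, where $\delta>0$. Then $\nu(B)\le4T\delta^{-2}M(\nu)$ for every $\nu$.

*Proof.* Assume $\nu(B)>0$, and take any valid estimator. Draw $\sigma$ from $\nu$ conditioned on $B$, and draw $D$ from $P_\sigma$. With probability at least $\delta$, both $\sigma\in R$ and $P_\sigma(D)\le TQ(D)$. The part of this event where $\nu(R)\le v$ has probability at most
$$\frac{T}{\nu(B)}\sum_DQ(D)\int_0^1\nu(R)\,\mathbf 1\{\nu(R)\le v\}\,du\le\frac{Tv}{\nu(B)}.$$
For $v=\delta\nu(B)/(2T)$, it follows that $\nu(R)>v$ with probability at least $\delta/2$. Hence $V(\phi,\nu)\ge v\delta/2$. ∎

## II. Standard tomography

The first result makes the heuristic of Ref. [1] rigorous at every sample size.

**Theorem 1.** Suppose each copy is measured separately, by POVMs chosen in advance. Any valid estimator whose regions are contained in the LR regions with threshold $t$ satisfies
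$$\Gamma(\phi)\le64\,\alpha^{-3}\,[4e(8+t/k)]^k.$$

*Proof.* Let $p_{i,\sigma}$ be the outcome distribution for copy $i$, and put
$$H(\rho,\sigma)=\sum_{i,x}\Big(\sqrt{p_{i,\rho}(x)}-\sqrt{p_{i,\sigma}(x)}\Big)^2.$$
The function $H$ is convex in $\sigma$, and $\sqrt H$ obeys the triangle inequality. Fix $\rho$. For $y\ge k$, the set $B_y=\{\sigma:H(\rho,\sigma)\le y\}$ is a $k$-dimensional convex body. Let $Q$ be the average of $P_\tau$ over uniformly distributed $\tau\in B_y$.

For distributions $p,p'$ we have
$$\sum_x\frac{2p^2}{p+p'}=1+\frac12\sum_x\frac{(p-p')^2}{p+p'}\le\exp\sum_x(\sqrt p-\sqrt{p'})^2.$$
Multiplying over copies gives $P_\sigma[P_\sigma/P_{(\sigma+\tau)/2}]\le e^{H(\sigma,\tau)}\le e^{4y}$ for $\sigma,\tau\in B_y$.

Next shrink $B_y$ towards $\sigma$, as in Blum and Kalai's analysis of portfolios [5]. Let $\beta=k/(4y)$. The points $(1-\beta)\sigma+\beta(\sigma+\tau)/2$ fill a fraction $(\beta/2)^k$ of $B_y$. The likelihood is log-concave, so
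$$Q\ge(\beta/2)^kP_\sigma^{1-\beta}\ \mathrm{avg}_\tau\,P_{(\sigma+\tau)/2}^{\beta}.$$
Two applications of Jensen's inequality now give
$$P_\sigma[P_\sigma/Q]\le(2/\beta)^k\,\mathrm{avg}_\tau\,P_\sigma\big[(P_\sigma/P_{(\sigma+\tau)/2})^\beta\big]\le(8ey/k)^k.$$
By Markov's inequality, Lemma 1 applies with $\delta=\alpha/2$ and $T=(2/\alpha)(8ey/k)^k$. Thus
$$\nu(B_y)\le32\alpha^{-3}(8ey/k)^kM(\nu)\qquad(y\ge k).\tag{1}$$

If $\sigma\in R$, then $P_\sigma(D)\ge e^{-t/2}P_\rho(D)$. Therefore
$$P_\rho[\phi_\sigma]\le e^{t/4}\sum_D\sqrt{P_\rho(D)P_\sigma(D)}\le e^{t/4-H(\rho,\sigma)/2}.\tag{2}$$
Since also $P_\rho[\phi_\sigma]\le1$, the expected volume at $\rho$ is at most $\int_0^\infty\nu(B_{k+t/2+2x})e^{-x}dx$. To finish, insert Eq. (1) and use
$$\Big(\frac{k+t/2+2x}{k}\Big)^k\le\Big(4+\frac t{2k}\Big)^ke^{x/2}.\qquad ∎$$

So any valid threshold of order $k$ gives overhead $e^{O(k)}$. The next section shows that exponential growth is unavoidable, and finds its exact rate.

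## III. The optimal overhead

Let $\xi=1.3247\ldots$ be the real root of $\xi^3=\xi+1$. Let $z$ and $q$ be the $\alpha$-quantiles of the standard normal and $\chi^2_k$ distributions. Define
$$\kappa=\sqrt\xi\,e^{1/(2\xi^6)}=1.2625\ldots,\qquad b=\frac{\sqrt{1-\xi^{-6}}-\xi^{-1}}{\sqrt2}=0.1045\ldots,$$
$$G_k=\kappa^ke^{-bz\sqrt k}.$$

In this section one informationally complete POVM $\{E_x\}$, with nonzero effects, is repeated on all $N$ copies.

**Definition 2.** Define $\tilde\lambda$ like $\lambda$, but maximize the likelihood over all unit-trace Hermitian $\tau$ with $\mathrm{Tr}(E_x\tau)\ge0$ for every $x$. The **extended LR region** is the set of states $\sigma$ with $\tilde\lambda(\sigma)<q+1$.

This region is convex, possibly empty, and contained in the LR region with the same threshold.

**Theorem 2.** There are $c,C>0$, depending only on $\alpha$, such that the following hold once $N$ is large enough (depending on $\alpha$ and the POVM).

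(a) Every valid estimator has $\Gamma(\phi)\ge c\,k^{-1/2}G_k$. This remains true if the only volume measures allowed are restrictions of Hilbert–Schmidt volume to ellipsoids.

(b) If every $E_x$ is positive definite, the extended LR estimator is valid and has $\Gamma(\phi)\le Ck^2G_k$.

Under the assumption in (b), then, $\log\Gamma^*=k\log\kappa-bz\sqrt k+O(\log k)$.

**The Gaussian limit.** Let $\rho_N\to\rho_0$ be states, with $\mathrm{Tr}(E_x\rho_0)>0$ for all $x$. Identify traceless Hermitian matrices with Euclidean $\mathbb R^k$ using the norm $|h|^2=\sum_x\mathrm{Tr}(E_xh)^2/\mathrm{Tr}(E_x\rho_0)$. Write $\sigma_h=\rho_N+h/\sqrt N$. Given outcomes $x_1,\dots,x_N$, define $Y\in\mathbb R^k$ by
$$\langle h,Y\rangle=N^{-1/2}\sum_i\mathrm{Tr}(E_{x_i}h)/\mathrm{Tr}(E_{x_i}\rho_N).$$
Let $Z$ be a standard normal vector. We need the following form of local asymptotic normality.

**Lemma 2.** Suppose the data come from $\sigma_{h_N}$, where $h_N\to h$. Then $Y$ converges in distribution to $h+Z$. Moreover, uniformly over bounded $v$, and with errors tending to zero in probability,
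$$\log(P_{\sigma_v}/P_{\rho_N})=\langle v,Y\rangle-|v|^2/2+o(1),\qquad\tilde\lambda(\sigma_v)=|Y-v|^2+o(1).$$

*Proof.* $Y$ is a normalized sum of bounded independent vectors, with mean tending to $h$ and covariance tending to the identity. The central limit theorem gives the first claim. The first expansion follows from Taylor's formula for $\log(1+x)$ and the law of large numbers. The log-likelihood is concave in $v$, so that expansion confines its maximizer to a bounded set with probability arbitrarily close to 1. The maximum is therefore $|Y|^2/2+o(1)$, which gives the second expansion. ∎

Since the lemma holds along every convergent sequence, it can be applied uniformly to bounded sets of $h$.

**Gaussian estimates.** Implied constants in this section depend only on $\alpha$, and $k$ is taken large. Bounded $k$ is covered by Eq. (6) below for part (a), and by Theorem 1 for the overhead in part (b).

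I will apply the Berry–Esseen theorem to sums of $k$ i.i.d. terms, each a quadratic polynomial in one normal variable. Rotating the relevant mean vector onto the diagonal produces this form. The standardized third absolute moments of such terms are bounded by a universal constant, because all norms on quadratic polynomials are equivalent. So the normal approximation to the distribution function always has error $O(k^{-1/2})$. In particular, $q=k+z\sqrt{2k}+O(1)$.

The ratio of the densities of $\mathcal N(v,I)$ and $\mathcal N(v/\xi^2,I/\xi^2)$ at a point $X$ is
$$\xi^{-k}\exp\Big(\frac{|X|^2}{2\xi}-\frac{|v|^2}{2(1+\xi)}\Big).\tag{3}$$
For $s\ge0$, define $\gamma(s)=\sqrt{(1-(1+s)^{-2})/2}$ and
$$F(s)=\frac k2\Big[\log(1+s)-\frac s{1+\xi}\Big]-z\gamma(s)\sqrt k-k\log\xi+\frac q{2\xi}.$$
The identities $1+\xi=\xi^3$ and $\xi^{-1}-\xi^{-2}=\xi^{-6}$ give
$$F(\xi)=\log G_k+O(1).\tag{4}$$

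The bracket in $F$ is strictly concave, with its maximum at $s=\xi$. With $\Delta=|s-\xi|$, it falls below that maximum by at least a constant times $\min(\Delta,\Delta^2)$. Also $|\gamma(s)-\gamma(\xi)|=O(\Delta)$. Hence $F(s)\le F(\xi)+O(1)-c'k\min(\Delta,\Delta^2)$ for some $c'>0$, and
$$\sum_{j\ge1}e^{F(j/k)}=O(k)\,G_k.\tag{5}$$

*Proof of Theorem 2(a).* Take $\rho_N=I/d$ and $r=\sqrt{k\xi}$. For $|a|\le(k+1)r$, let $\nu_a$ be Lebesgue measure in $h$ on the window $\{\sigma_h:|h-a|\le r\}$. For large $N$, all these matrices are states. Let $\omega$ be the volume of the unit ball in $\mathbb R^k$.

First, an estimator that knows $a$ can shrink towards it. Put $\theta=\xi/(1+\xi)$, and let $w$ be the $\alpha$-quantile of $|(1-\theta)v-\theta Z|^2$ for $|v|=r$. Include every state outside the window, at no cost. Inside it, include $\sigma_h$ when
$$|h-a-\theta(Y-a)|^2\le w+1.$$
Under $\sigma_h$, the left side converges in distribution to $|(1-\theta)(h-a)-\theta Z|^2$, which is stochastically increasing in $|h-a|$. So for large $N$ this estimator is valid for every $a$, and
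$$M(\nu_a)\le\omega(w+1)^{k/2}.$$

Now take any valid $\phi$, and average over windows, placing the true state at the center of each:
$$\int_{|a|\le(k+1)r}V(\phi,\nu_a)\,da\ \ge\int_{|h|\le kr}P_{\sigma_h}[\phi_{\sigma_h}J_h]\,dh,\qquad J_h=\int_{|v|\le r}\frac{P_{\sigma_{h+v}}}{P_{\sigma_h}}\,dv.$$
By Lemma 2, under $\sigma_h$ the variable $J_h$ converges in distribution to $J(Z)=\int_{|v|\le r}e^{\langle v,Z\rangle-|v|^2/2}dv$. This is an increasing function of $|Z|$. Let $J_*$ be its value at $|Z|^2=q$. Since $\phi J\ge J_*\phi-(J_*-J)_+$ for $\phi\in[0,1]$,
$$P_{\sigma_h}[\phi_{\sigma_h}J_h]\ge J_*\alpha-P_{\sigma_h}[(J_*-J_h)_+].$$
The right side does not depend on $\phi$, and it converges boundedly to
$$\mathbb E\big[J(Z)\mathbf 1\{|Z|^2\le q\}\big]=\int_{|v|\le r}\Pr(|Z+v|^2\le q)\,dv\ge\omega r^kg,$$
where $g=\Pr(|Z+v|^2\le q)$ for $|v|=r$. Since $(k/(k+1))^k\ge1/e$, for large $N$ some window satisfies
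$$\frac{V(\phi,\nu_a)}{M(\nu_a)}\ge\frac g{2e}\Big(\frac{r^2}{w+1}\Big)^{k/2}.\tag{6}$$

It remains to evaluate this bound. The variable defining $w$ has mean $k\theta$ and variance $4k\theta^2\gamma(\xi)^2$. So $w=k\theta+2\theta z\gamma(\xi)\sqrt k+O(1)$, and
$$\frac k2\log\frac{r^2}{w+1}=\frac k2\log(1+\xi)-z\gamma(\xi)\sqrt k+O(1).$$
If $X\sim\mathcal N(v/\xi^2,I/\xi^2)$ with $|v|=r$, then $|X|^2$ has mean $k(\xi^{-3}+\xi^{-2})=k$ and standard deviation of order $\sqrt k$. For a large enough constant $C'$, Berry–Esseen shows that $q-C'\le|X|^2\le q$ with probability at least $k^{-1/2}$. By Eq. (3),
$$\log g\ge-k\log\xi+\frac q{2\xi}-\frac{k\xi}{2(1+\xi)}-\frac12\log k-O(1).$$
So the bound in Eq. (6) is at least $k^{-1/2}e^{F(\xi)-O(1)}$. Now use Eq. (4). ∎

*Proof of Theorem 2(b).* The effects are positive definite, so Lemma 2 applies at every state, including boundary states. Along any convergent sequence of true states, the coverage probability tends to $\Pr(\chi^2_k<q+1)>\alpha$. By compactness, the estimator is valid for large $N$.

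Take any states $\rho_N$ and any measures $\nu_N$, scaled so that $M(\nu_N)=1$. It suffices to show that
$$\limsup_N\int P_{\rho_N}[\phi_\sigma]\,d\nu_N(\sigma)=O(k^2)\,G_k.$$
Passing to a subsequence, assume $\rho_N\to\rho_0$. Divide the states into shells $S_j=\{\sigma_h:j-1\le|h|^2<j\}$.

We have $H(\rho_N,\sigma_h)\ge|h|^2\min_x\mathrm{Tr}(E_x\rho_0)/4$. So Eqs. (1) and (2) provide a $j_0$, independent of $N$, beyond which the shells contribute at most 1 in total.

Fix $j\le j_0$, and put $s=j/k$. By Lemma 2 and Eq. (3),
$$\limsup_N\ \sup_{\sigma\in S_j}P_{\rho_N}[\phi_\sigma]\le\xi^{-k}\exp\Big(\frac{q+1}{2\xi}-\frac{j-1}{2(1+\xi)}\Big).\tag{7}$$

To bound $\nu_N(S_j)$, let $\psi(y)=(1+s)^{-k/2}\exp\big(s|y|^2/(2+2s)\big)$, which satisfies $\mathbb E\psi(Z)=1$. Choose $A$ such that $\Pr(\psi(h+Z)\ge A)\le k^{-1/2}$ whenever $|h|^2\le j$. Set
$$Q=\tfrac12\min(\psi(Y),A)\,P_{\rho_N}.$$
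For large $N$, this measure has mass at most 1. Under $\sigma_h$, Lemma 2 shows that $\log[P_{\sigma_h}/(\psi(Y)P_{\rho_N})]$ converges in distribution to
$$\frac k2\log(1+s)+\frac{|h|^2+2\langle h,Z\rangle-s|Z|^2}{2(1+s)}.$$
For $j-1\le|h|^2\le j$, the last term has mean in $[-1/2,0]$. Its standard deviation is at most $\sqrt k$, and within 1 of $\gamma(s)\sqrt k$. By Berry–Esseen, it is at most $-z\gamma(s)\sqrt k+C''$ with probability at least $1-\alpha+3k^{-1/2}$, where $C''$ depends only on $\alpha$.

Allow $k^{-1/2}$ for the truncation at $A$, and another $k^{-1/2}$ for finite $N$. Then Lemma 1 applies with $\delta=k^{-1/2}$, and gives
$$\nu_N(S_j)\le O(k)\exp\Big(\frac k2\log(1+s)-z\gamma(s)\sqrt k\Big).\tag{8}$$
The product of the bounds (7) and (8) is $O(k)e^{F(j/k)}$. Summing with Eq. (5) completes the proof. ∎

The modification in Definition 2 matters only near the boundary. The *original* LR regions with threshold $q+1$ obey the same bound, for large $N$, over all measures carried by a fixed compact set of full-rank states. Indeed, if $\rho_0$ lies in that set, then $\lambda=\tilde\lambda$ with probability tending to 1. If it does not, the first $j_0$ shells eventually have measure zero.

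## IV. Arbitrary measurements

Reference [1] also allows any POVM on the $N$ copies. The likelihood then need not be log-concave, and the optimal overhead can grow with $N$. In this section, constants depend only on $d$ and $\alpha$.

**Theorem 3.** There are $c,C>0$ such that, for all large $N$:

(a) For every POVM on $N$ copies, $\Gamma^*\le CN^{k/4}(\log N)^{(k+1)/2}$.

(b) For some POVM on $N$ copies, $\Gamma^*\ge cN^{k/4}$.

(c) For every POVM, all valid estimators have overhead at most $CN^{k/2}$. For some POVM, every valid LR estimator has overhead at least $cN^{k/2}$, even with state-dependent thresholds.

The upper bounds rest on two lemmas.

**Lemma 3.** State space can be partitioned into $n=O(N^{k/2})$ Borel cells such that, for every POVM on $N$ copies and every cell $S$:

(i) $\nu(S)\le(2/\alpha)M(\nu)$ for every $\nu$.

(ii) For each integer $\ell\ge1$, the distributions $P_\sigma$ with $\sigma\in S$ all lie within $L^1$ distance $2^{-\ell}$ of one real linear space of dimension at most $(2\ell+1)^k$.

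*Proof.* The matrices $A=\sqrt\sigma$ lie on a $k$-dimensional unit sphere in Hilbert–Schmidt norm. Choose a maximal $\alpha/(2\sqrt N)$-separated set of them as centers, and assign each state to a nearest center. This gives $O(N^{k/2})$ cells.

In the cell of $A_0=\sqrt{\sigma_0}$, write $A=A_0\cos\vartheta+W$ with $W\perp A_0$. Then
$$\|A^{\otimes N}-A_0^{\otimes N}\|_2^2=2(1-\cos^N\vartheta)\le N\|A-A_0\|_2^2\le\alpha^2/4.$$
For matrices of Hilbert–Schmidt norm at most 1, we have $\|X^2-X'^2\|_1\le2\|X-X'\|_2$. So $P_\sigma$ and $P_{\sigma_0}$ are within total variation distance $\alpha/2$. Every valid estimator therefore has $P_{\sigma_0}[\phi_\sigma]\ge\alpha/2$ throughout the cell, which proves (i).

Expand $A^{\otimes N}$ into its $2^N$ mutually orthogonal terms, and let $X$ be the sum of those with at most $\ell$ factors $W$. The omitted squared norm is a binomial tail, at most $(N\sin^2\vartheta)^{\ell+1}\le4^{-\ell-1}$. Hence $\|\sigma^{\otimes N}-X^2\|_1\le2^{-\ell}$. Finally, $X^2$ is a scalar times a fixed matrix-valued polynomial of degree at most $2\ell$ in the $k$ coordinates of $W/\cos\vartheta$. Applying the POVM to the coefficients of that polynomial gives a spanning set for the space in (ii). ∎

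It is convenient now to regard a test $\phi$ as the set $\{(D,u):u<\phi(D)\}$, extending each distribution by a uniform $u$. Conversely, any measurable set of pairs $(D,u)$ defines a test with the same probabilities. So we can take unions of tests.

**Lemma 4.** Consider finitely many distributions $P_\tau$, each within $L^1$ distance $\varepsilon$ of a linear space of dimension at most $m$. Give each a nonnegative weight and a test $A_\tau$. For any $K\ge2$, there is a union $U$ of at most $2m\lceil\log_2K\rceil$ of these tests such that
$$P_\tau(U)\ge P_\tau(A_\tau)-\varepsilon$$
for all $\tau$ outside a set carrying at most $1/K$ of the total weight.

*Proof.* Draw $2m$ indices independently according to the weights, obtaining pairs $(P_j,A_j)$. Call $j$ *bad* if $P_j(\bigcup_{i\ne j}A_i)<P_j(A_j)-\varepsilon$. Let $B_j=A_j\setminus\bigcup_{i\ne j}A_i$. The union over $i\neq j$ contains the disjoint sets $A_j\setminus B_j$ and $B_i$ $(i\ne j)$. So a bad $j$ satisfies
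$$P_j(B_j)>\varepsilon+\sum_{i\ne j}P_j(B_i).$$
Replace each $P_j$ by its approximation $\tilde P_j$ in the linear space. The matrix $\tilde P_j(B_i)$, restricted to bad $i$ and $j$, is still strictly diagonally dominant, and hence nonsingular. So at most $m$ indices are bad.

By symmetry, the last index is bad with probability at most $1/2$. Some choice of the first $2m-1$ tests therefore serves at least half the weight. Remove the indices served and repeat, for $\lceil\log_2K\rceil$ rounds in all. ∎

*Proof of Theorem 3(a).* Put $\varepsilon=(1-\alpha)/(3n)$. By Lemma 3(ii), Lemma 4 applies within each cell with $m=O(\log^kN)$. Choose a finite set $\Theta$ of states, and a Borel map $\sigma\mapsto\sigma'\in\Theta$ that preserves cells and satisfies $\|P_\sigma-P_{\sigma'}\|_1\le\varepsilon$.

Let $\mathcal T$ be the compact convex set of families $(\phi_\tau)_{\tau\in\Theta}$ with $P_\tau[\phi_\tau]\ge\alpha-2\varepsilon$. Put $K=N^{k/4}(\log N)^{(k+1)/2}$. I claim that some family in $\mathcal T$ has
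$$\int P_\rho[\phi_{\sigma'}]\,d\nu(\sigma)=O(K)\quad\text{for all }\rho\text{ and all }\nu\text{ with }M(\nu)=1.\tag{9}$$
This suffices. The estimator $\sigma\mapsto\phi_{\sigma'}$ has coverage at least $\alpha-3\varepsilon$. Reporting all states instead, with probability $1/n$, makes it valid. By Lemma 3(i), this adds at most $2/\alpha$ to the expected volume.

The cost in Eq. (9) is linear in $\phi$. By the minimax theorem, it is enough to achieve average cost $O(K)$ against each finite mixture of pairs $(\rho_i,\nu_i)$ with probabilities $\pi_i$. Given such a mixture, put $Q=\sum_i\pi_iP_{\rho_i}$ and $\bar\nu=\sum_i\pi_i\nu_i$.

For each $\tau\in\Theta$, let $A_\tau$ minimize $Q(A_\tau)$ subject to $P_\tau(A_\tau)\ge\alpha-\varepsilon$. These are the probability ratio tests of Ref. [1]. Any valid estimator's test at $\sigma$ is feasible for this problem at $\sigma'$, so
$$\int Q(A_{\sigma'})\,d\nu_i(\sigma)\le M(\nu_i)=1.$$
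Always accept those $\tau$ with $Q(A_\tau)>1/K$. By Markov's inequality, this costs at most $K$.

In each cell $S$, apply Lemma 4 to the remaining $\tau$, with weights $\bar\nu\{\sigma:\sigma'=\tau\}$. This produces one test $U_S$ with $Q(U_S)\le2m\lceil\log_2K\rceil/K$. Use $U_S$ for every $\tau$ that it serves, and always accept the exceptions. The resulting family lies in $\mathcal T$.

By Lemma 3(i), the exceptions cost at most $2n/(\alpha K)$ on average. The shared tests cost at most
$$\sum_i\pi_i\sum_S\nu_i(S)P_{\rho_i}(U_S)\le\frac2\alpha\sum_SQ(U_S)\le\frac{4nm\lceil\log_2K\rceil}{\alpha K}.$$
All three costs are $O(K)$. ∎

*Proof of Theorem 3(b).* Repeat a fixed informationally complete POVM. Linear inversion has mean squared Hilbert–Schmidt error $O(1/N)$, uniformly over states. By Chebyshev's inequality and a packing of state space, there are $\Omega(N^{k/2})$ states that can each be identified with error probability at most $\eta=\min(\alpha,1-\alpha)/2$.

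By Bertrand's postulate, we can select $2p^2$ of them for a prime $p=\Omega(N^{k/4})$. Label these by the $p^2$ points and the $p^2$ nonvertical lines of the plane $\mathbb F_p^2$. The measurement first estimates the label. If it finds a line, it outputs that line. If it finds a point, it outputs one of the $p$ lines through that point, uniformly at random. Nothing else is reported.

For a line $L$, let $\nu_L$ be counting measure on the states labelled by points of $L$. Consider the estimator that includes such a point exactly when the outcome is a line through it *other than* $L$, and always includes all other states. Its coverage is at least $1-\eta-1/p\ge\alpha$. Distinct lines share at most one point, so $M(\nu_L)\le1$.

Now let $\phi$ be any valid estimator. For each point $\sigma$, validity requires
$$\alpha\le\eta+\frac1p\sum_{L\ni\sigma}\phi_\sigma(L).$$
Summing over points shows that some line has $\sum_{\sigma\in L}\phi_\sigma(L)\ge\alpha p/2$. The state labelled $L$ produces the outcome $L$ with probability at least $1/2$. Hence $V(\phi,\nu_L)\ge\alpha p/4$. ∎

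*Proof of Theorem 3(c).* By Lemma 3(i), the whole state space has volume at most $(2n/\alpha)M(\nu)$. This gives the upper bound.

The example is a version of Cox's two-instrument problem [6]. Repeat a fixed informationally complete POVM, but erase the entire dataset with probability $(1-\alpha)/2$. After an erasure, $\lambda$ vanishes identically. Valid thresholds are positive, so the LR region then contains every state, and its expected Hilbert–Schmidt volume is $\Omega(1)$.

Another estimator reports the empty set after an erasure, and otherwise reports a ball around the linear inversion estimate. A radius of $O(N^{-1/2})$ makes it valid, and its volume is $O(N^{-k/2})$. ∎

## V. Discussion

For a repeated informationally complete POVM and large $N$, no estimator is within a subexponential factor of minimax for every volume measure. In terms of linear size, the $k$th root of volume, the unavoidable loss in high dimension is about 26%. For positive definite effects, extended LR regions lose asymptotically no more. In that setting the near-optimality proposed in Ref. [1] holds in a precise form: no estimator improves on their overhead by more than $O(k^{5/2})$.

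The closest earlier work treats one volume measure at a time. Evans, Hansen and Stark [7] characterize minimax expected-measure confidence sets by duality, and Schafer and Stark [8] approximate them numerically. Malloy, Tripathy and Nowak [9] minimize average volume for multinomial data. Shang et al. [10] prove that likelihood level sets are the smallest *credible* regions when size is measured by the prior. Later tomographic constructions [11–13] provide other regions with guaranteed coverage. Theorem 2(a) applies to any of these when the data come from a repeated informationally complete POVM. I know of no earlier determination of the overhead in Definition 1.

Several ingredients are borrowed. It is well known that recentering at a shrinkage estimate can reduce the volume of a Gaussian confidence set [14]. The testing step in Theorem 2(a) is essentially Wald's average-power optimality of the $\chi^2$ test [15]. The quantities $\frac12\log(1+s)$ and $\gamma(s)^2$ are the capacity and dispersion of a Gaussian channel [4]. The constant $\kappa$ comes from balancing that capacity against the probability of covering a false state. The sampling argument in Lemma 4 is in the style of Clarkson [16].

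The lower bounds have a limited scope. Their volume measures depend on $N$ and on the estimator, so Theorem 2(a) does not assert a loss for one fixed smooth measure, such as Bures volume. I have not quantified how large $N$ must be in Theorem 2. The examples in Theorem 3 deliberately discard information, and its upper bound uses a randomized estimator with no claim of efficient computation.

Three questions remain open. The first is whether $\kappa$ is still the optimal rate when outcome probabilities can vanish. The second is whether unmodified LR regions attain that rate for measures concentrated near the boundary of state space. The third is whether the logarithms in Theorem 3(a) are necessary.
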